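\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title[The Shapley Value of Phylogenetic Trees without Additivity]{The Shapley Value of Phylogenetic Trees without Additivity or Group Proportionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haake, Kashiwada and Su characterized the Shapley value on the games of an unrooted phylogenetic tree by efficiency, symmetry, additivity and group proportionality. We replace the last two axioms by one, {\em path invariance}: the effect on one species of the extinction of another does not change when weight is moved along the path between them. Fix a tree with $n\ge3$ leaves, let its edge weights range over the nonnegative reals or over all reals, and consider indices defined after at most $m\le n-2$ extinctions. We prove that efficiency, equal treatment and path invariance characterize the Shapley value if and only if each branch point of the tree can be destroyed by removing at most $m$ leaves. The same threshold decides whether Shapley's own axioms, with symmetry read as equal treatment, characterize it on the linear span of these games. For each $m$ we also find all additive indices that satisfy the three axioms; the case $m=0$ sharpens the theorem of Haake, Kashiwada and Su. When all tree topologies are admitted, one extinction is enough for uniqueness.
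\end{abstract}

\maketitle

\section{Introduction}

The {\em Shapley value} divides the worth of a cooperative game among its players. On the class of all games it is the only rule that satisfies the efficiency, symmetry, dummy and additivity axioms \cite{Shap53}. Haake, Kashiwada and Su \cite{HKS08} applied it to {\em tree games}, where the players are the leaves of a weighted unrooted tree and a coalition is worth the weight of the subtree that it spans. For a phylogenetic tree this worth is the phylogenetic diversity of Faith \cite{Fait92}, and the Shapley value becomes an index for ranking species in conservation (see \cite{WiMo26} for a survey).

A nonzero tree game has no dummy player, and Shapley's axioms do not determine the value on the games of a given tree. The characterization in \cite[Theorem 9]{HKS08} therefore uses {\em group proportionality}, which prescribes the ratio in which the two sides of each edge share its weight. Symmetry divides each share, and additivity sums over the edges. Much of the formula is thus contained in the axioms. We ask whether it can be derived with no prescribed ratio and no additivity.

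Later characterizations are mostly concerned with rooted trees, where the Shapley value equals the {\em fair proportion} index \cite{FuJi15}. Wicke and Steel \cite[Theorem 7]{WiSt20} show that Shapley's four axioms suffice in the rooted case. Moulton, Spillner and Wicke \cite{MSW24} pass to cluster systems and split systems; their characterization of the Shapley value \cite[Theorem 4.3]{MSW24} keeps both additivity and a form of group proportionality. Stahn \cite{Stah20} compares the rooted and unrooted values by means of bases of games. On general games, Young \cite{Youn85} replaces additivity by the requirement that a player's value depend only on that player's marginal contributions. This says nothing on the games of an unrooted tree, because the marginal contributions of one leaf determine all distances between leaves, and hence the game.

Our approach is to compare a game with its subgames, an idea that appears in Myerson's balanced contributions axiom \cite{Myer80}. The two results closest to ours are those of Neyman and Casajus. Neyman \cite{Neym89} shows that Shapley's axioms determine the value on the additive group generated by all subgames of a game. Casajus \cite{Casa21} characterizes the value on the class of all games by efficiency and second-order versions of Young's axioms, which concern the effect of one player's departure on another's payoff. Our new axiom, path invariance, is a consequence of his second-order marginality. We use it on tree games only, together with ordinary equal treatment, and we find exactly how many players must be allowed to depart.

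Let $\mu(\T)$ be the least $m$ such that each branch point of the tree $\T$ can be destroyed by removing at most $m$ leaves. Our main result, Theorem \ref{thm:main}, concerns indices defined for all nonnegative (or all real) edge weights on $\T$ after at most $m\le n-2$ extinctions. It says that efficiency, equal treatment and path invariance characterize the Shapley value exactly when $m\ge\mu(\T)$. No additivity, continuity or monotonicity is assumed. The price, compared with \cite{HKS08}, is that the index must also be defined on smaller populations, and the theorem shows that these axioms cannot do with fewer of them.

The next section sets out the axioms, and Section \ref{sec:examples} tries them on small trees. We then construct the competitors of the Shapley value and classify the additive indices for every $m$ (Theorem \ref{thm:additive}). For a binary tree and $m=0$, this gives the theorem of \cite{HKS08} with group proportionality at $n-2$ edges in place of $2n-3$, which is the fewest possible. Section \ref{sec:main} proves the main theorem. In Section \ref{sec:models} we show that one extinction suffices if all tree topologies are admitted, and also for two kinds of split systems.

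\section{Phylogenetic Trees, Extinction and the Shapley Value}

\subsection{Phylogenetic Trees}

Throughout, $\T$ is an unrooted tree with leaf set $N$, where $n=|N|\ge3$, and every internal vertex has degree at least three. The leaves are called {\em species}. We write $S-k$ and $S+k$ for $S\setminus\{k\}$ and $S\cup\{k\}$.

Deleting an edge divides $N$ into two {\em sides}. For a side $A$, let $\T_A$ be the resulting component that contains $A$. Deleting an internal vertex $x$ divides $N$ into three or more {\em branches} at $x$, each of which is a side.

\begin{defn}
For an internal vertex $x$, let $\mu(x)=n-|P|-|Q|$, where $P$ and $Q$ are two largest branches at $x$. Let $\mu(\T)$ be the maximum of $\mu(x)$ over the internal vertices.
\end{defn}

Thus $\mu(x)$ is the least number of species that must be removed before the survivors meet at most two branches at $x$. We always have $1\le\mu(\T)\le n-2$. In a binary tree $\mu(x)$ is the size of the smallest branch at $x$. In that case $\mu(\T)\le n/3$, and $\mu(\T)=1$ exactly when $\T$ is a {\em caterpillar}, meaning that every internal vertex is adjacent to a leaf.

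\subsection{Tree Games and Indices}

For $A\subseteq N$, let $u_A$ be the game with $u_A(R)=1$ if the coalition $R$ meets both $A$ and $N\setminus A$, and $u_A(R)=0$ otherwise. Then $u_A=u_{N\setminus A}$. We abbreviate $u_{\{j\}}$ to $u_j$. Let $\Lambda$ be either $[0,\infty)$ or $\R$; all our results hold for both choices. A {\em tree game} on $\T$ is a game
$$v=\sum_{e}\alpha_e\,u_{A_e},\qquad \alpha_e\in\Lambda,$$
where $A_e$ is either side of the edge $e$ and $\alpha_e$ is its weight.

Fix an integer $m$ with $0\le m\le n-2$. A {\em population} is a set $S\subseteq N$ with $|N\setminus S|\le m$, and we put $s=|S|$. Two games {\em agree on $S$} if they give the same worth to every subset of $S$.

\begin{defn}
An {\em index} assigns to each population $S$ and tree game $v$ a vector $\psi(S,v)\in\R^S$, in such a way that $\psi(S,v)=\psi(S,v')$ whenever $v$ and $v'$ agree on $S$. It is {\em additive} if always $\psi(S,v+v')=\psi(S,v)+\psi(S,v')$, and {\em linear} if in addition $\psi(S,tv)=t\psi(S,v)$ for $t\in\Lambda$.
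\end{defn}

The setting of \cite{HKS08} is $m=0$. We write $\varphi(S,v)$ for the Shapley value of the restriction of $v$ to the subsets of $S$. It is a linear index, and the formula of \cite[Theorem 4]{HKS08} reads
\begin{equation}\label{eq:shapley}
\varphi_i(S,u_A)=\frac1{|A\cap S|}-\frac1s\qquad(i\in A\cap S).
\end{equation}

\subsection{The Axioms}

Species $i,j\in S$ are {\em interchangeable} in $(S,v)$ if $v(R+i)=v(R+j)$ for all $R\subseteq S-i-j$. By {\em the three axioms} we mean the following.

\begin{enumerate}
\item ({\em Efficiency}) $\sum_{i\in S}\psi_i(S,v)=v(S)$.

\item ({\em Equal Treatment}) If $i$ and $j$ are interchangeable in $(S,v)$, then $\psi_i(S,v)=\psi_j(S,v)$.

This is the symmetry axiom of \cite{HKS08}, required only for transpositions that fix the game.

\item ({\em Path Invariance}) Let $i,k\in S$ be distinct, with $S$ and $S-k$ both populations. Suppose that the edge weights of $v$ and $v'$ coincide off the path from $i$ to $k$ and have the same sum on that path. Then
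$$\psi_i(S,v)-\psi_i(S-k,v)=\psi_i(S,v')-\psi_i(S-k,v').$$

The edges on the path record the characters in which $i$ and $k$ differ. The axiom says that the effect on $i$ of losing $k$ depends on these characters only through their total weight. It does not specify the size or the sign of that effect.
\end{enumerate}

The Shapley value satisfies the first two axioms. It also satisfies the third, since by (\ref{eq:shapley}) each edge $e$ on the path contributes $\alpha_e/(s(s-1))$ to the difference.

Whenever $\psi$ satisfies the three axioms, we write
$$\chi=\psi-\varphi.$$
The index $\chi$ satisfies equal treatment and path invariance, and the entries of each vector $\chi(S,v)$ sum to zero. In particular $\chi(S,0)=0$.

\subsection{Relation to Shapley's Axioms}\label{sec:shapleyaxioms}

An extinct species may be kept in the game as a {\em dummy}, a player who adds nothing to any coalition. To do so, put $v^S(R)=v(R\cap S)$ for $R\subseteq N$. Let $\W_m$ be the linear span of the games $v^S$, over all tree games $v$ and populations $S$. A map $\Psi:\W_m\to\R^N$ satisfies {\em Shapley's axioms} if it is efficient and additive, gives zero to dummies, and gives equal amounts to interchangeable players.

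For $X\subseteq N$, let $c_X(R)=1$ if $R$ meets $X$, and $c_X(R)=0$ otherwise. The games $c_X$ with $X\ne\emptyset$ are the duals of Shapley's unanimity games, and they form a basis of the space of games on $N$ (see \cite[Lemma 4.1]{MSW24}). In the game $\sum\gamma_Xc_X$, player $i$ is a dummy exactly when $\gamma_X=0$ for all $X$ containing $i$. Two players are interchangeable exactly when their transposition preserves the coefficients. The Shapley value of $c_X$ is $\mathbf 1_X/|X|$, where $\mathbf 1_X$ is the indicator vector of $X$. Finally,
\begin{equation}\label{eq:expand}
u_A^S=c_{A\cap S}+c_{S\setminus A}-c_S .
\end{equation}

Unlike group proportionality, path invariance follows from Shapley's additivity and dummy axioms.

\begin{lem}\label{lem:implied}
Let $\Psi:\W_m\to\R^N$ be additive and give zero to dummies. Then $\psi_i(S,v)=\Psi_i(v^S)$, $i\in S$, defines an additive, path invariant index. If $\Psi$ satisfies efficiency or equal treatment, then so does $\psi$.
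\end{lem}

\begin{proof}
Only path invariance needs an argument. With the notation of that axiom, $g=v-v'$ is a sum $\sum\delta_eu_{A_e}$ over the edges of the path, where $i\in A_e$, $k\notin A_e$ and $\sum\delta_e=0$. By (\ref{eq:expand}),
$$g^S-g^{S-k}=\sum_e\delta_e\bigl(c_{S\setminus A_e}-c_{(S-k)\setminus A_e}\bigr).$$
Player $i$ is a dummy in this game. Hence $\Psi_i(g^S-g^{S-k})=0$, and additivity gives the required equation.
\end{proof}

\section{Examples and Motivation: The Axioms on Small Trees}\label{sec:examples}

\subsection{Three-Leaf Trees}

Let $m=1$, and let the species $1,2,3$ have leaf weights $\alpha,\beta,\gamma$ with sum $L$. After an extinction the two survivors are interchangeable, so each receives half the distance between them. Write $f(\alpha,\beta,\gamma)$ for the value of species $1$ in the full population. Path invariance, first for $k=2$ and then for $k=3$, gives
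$$f(\alpha,\beta,\gamma)=f(\alpha+\beta,0,\gamma)-\frac\beta2=f(L,0,0)-\frac{\beta+\gamma}2 .$$
When the three weights are equal, the left side is $L/3$. Therefore $f(L,0,0)=2L/3$ and
$$f(\alpha,\beta,\gamma)=\frac{4\alpha+\beta+\gamma}6 ,$$
which is the Shapley value.

\subsection{Six-Leaf Trees}\label{sec:six}

There are two binary trees with six leaves. One is a caterpillar. The other has a central vertex $x$ whose three branches are pairs of sister species, so that $\mu(x)=2$.

Take the second tree and $m=1$. Give each species the weight of its leaf edge, and divide the weight of each internal edge equally among the surviving members of the pair that it leads to. This is an index, because after one extinction the vertex $x$ can still be located in the remaining tree. The extinction of $k$ affects only its sister, who gains half the weight of an edge that is not on the path between them. So the index is path invariant. It also satisfies the other two axioms, yet it is not the Shapley value.

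\subsection{Notes on the Examples}

These calculations suggest two points.
\begin{enumerate}
\item The three axioms can force an index to be linear, although they do not mention sums of games.
\item A branch point that survives all permitted extinctions can serve as a root, and this gives a competing index. We shall see that nothing else prevents uniqueness.
\end{enumerate}

\section{The Rooted Indices}

Call an internal vertex $x$ {\em persistent} if $\mu(x)>m$, and let $\Pi_m$ be the set of persistent vertices. Given $x\in\Pi_m$, call a set of species {\em narrow} if it lies within one branch at $x$. Define a linear map $\rho^x$ on the games on $N$ by setting, for $X\neq\emptyset$,
$$\rho^x(c_X)=\begin{cases}\mathbf 1_X/|X|&\text{if $X$ is narrow,}\\ 0&\text{otherwise.}\end{cases}$$

\begin{prop}\label{prop:rooted}
For $x\in\Pi_m$, the map $\rho^x$ satisfies Shapley's axioms on $\W_m$. The associated index satisfies the three axioms, and for each side $A$ and each $i\in A\cap S$,
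\begin{equation}\label{eq:rho}
\rho^x_i(S,u_A)-\varphi_i(S,u_A)=\frac1s-\frac{[x\in\T_A]}{|A\cap S|},
\end{equation}
where $[x\in\T_A]$ is $1$ if $x$ lies in $\T_A$ and $0$ if not.
\end{prop}

The proof will show that $\rho^x$ divides the weight of each edge equally among the survivors on its side away from $x$. It is thus the fair proportion index \cite{Isaa07} of the tree rooted at $x$. The index of Section \ref{sec:six} is an instance.

\begin{proof}
Since $m<\mu(x)$, every population $S$ satisfies
\begin{equation}\label{eq:large}
s>|P|+|Q|\quad\text{for any two distinct branches $P,Q$ at $x$.}
\end{equation}
In particular $S$ meets at least three branches. Each edge has one narrow side $A$, namely the side with $x\notin\T_A$. For this side, $A\cap S$ is narrow, while $S\setminus A$ and $S$ are not. If $A\cap S$ is empty, then $u_A^S=0$. Otherwise (\ref{eq:expand}) gives $\rho^x(u^S_A)=\mathbf 1_{A\cap S}/|A\cap S|$. This proves efficiency on a spanning set of $\W_m$, and together with (\ref{eq:shapley}) it proves (\ref{eq:rho}). Additivity and the dummy axiom follow from the definition.

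Now let two players be interchangeable in $\sum\gamma_Xc_X\in\W_m$, and let $\pi$ be their transposition. For equal treatment it is enough to show that $\pi X$ is narrow whenever $X$ is narrow and $\gamma_X\ne0$. Suppose that $X$ lies in the branch $P$ and $\pi X$ is not narrow. As $\gamma_{\pi X}\neq0$, equation (\ref{eq:expand}) shows that $\pi X$ has the form $S$ or $S\setminus A$, with $S$ a population and $A$ a narrow side. So $\pi X\supseteq S\setminus Q$ for some branch $Q$. We cannot have $Q=P$, because $S\setminus P$ has at least two elements and $\pi X$ has at most one element outside $P$. Hence $s\le|\pi X|+|Q|\le|P|+|Q|$ contradicts (\ref{eq:large}).

The three axioms now follow from Lemma \ref{lem:implied}.
\end{proof}

\section{The Space of Additive Indices}

The rooted indices account for all additive solutions of the axioms.

\begin{thm}\label{thm:additive}
Let $0\le m\le n-2$. The additive indices on $\T$ that satisfy efficiency, equal treatment and path invariance are exactly those of the form
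\begin{equation}\label{eq:class}
\psi_i(S,v)=\varphi_i(S,v)+\sum_{x\in\Pi_m}\lambda_x\bigl(\rho^x_i(S,v)-\varphi_i(S,v)\bigr),
\end{equation}
where each $\lambda_x:\R\to\R$ is an additive function. The functions $\lambda_x$ are determined by $\psi$. The linear indices among these are the affine combinations of $\varphi$ and the $\rho^x$, and they form an affine space of dimension $|\Pi_m|$.
\end{thm}

\begin{ex}
For the second tree of Section \ref{sec:six}, this affine space has dimension four when $m=0$. It is the line through $\varphi$ and $\rho^x$ when $m=1$, and the single point $\varphi$ when $m\ge2$.
\end{ex}

We first treat the games with one weighted edge. For $m\ge1$ this step does not use additivity, which will matter in the next section.

\begin{lem}\label{lem:basis}
Let $\psi$ satisfy the three axioms, and suppose that $m\ge1$ or that $\psi$ is additive. For each $t\in\Lambda$ there are unique numbers $\lambda_x(t)$, $x\in\Pi_m$, such that for all populations $S$ and sides $A$,
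\begin{equation}\label{eq:basis}
\chi(S,tu_A)=\sum_{x\in\Pi_m}\lambda_x(t)\cdot\bigl(\rho^x(S,u_A)-\varphi(S,u_A)\bigr).
\end{equation}
\end{lem}

\begin{proof}
{\em Step 1: all leaf edges behave alike.} In the game $tu_j$, the species other than $j$ are interchangeable. Let $z_j(t)$ be their common entry in $\chi(N,tu_j)$, so that $\chi_j(N,tu_j)=-(n-1)z_j(t)$. Fix $j\ne l$ and put $\delta=z_l-z_j$. We claim that $\delta=0$. Write $g_{jl}=tu_j+tu_l$, a game in which $j$ and $l$ are interchangeable.

If $\psi$ is additive, the equation $\chi_j(N,g_{jl})=\chi_l(N,g_{jl})$ reduces to $n\delta(t)=0$.

Suppose instead that $m\ge1$, and put $\Delta_k\chi_i(v)=\chi_i(N,v)-\chi_i(N-k,v)$. Multiples of $u_l$ agree with the zero game on $N-l$. So path invariance gives
\begin{equation}\label{eq:effects}
\begin{aligned}
\Delta_l\chi_j(tu_j)&=\Delta_l\chi_j(tu_l)=z_l(t),\\
\Delta_l\chi_j(g_{jl})&=\Delta_l\chi_j(2tu_l)=z_l(2t).
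\end{aligned}
\end{equation}
Since $g_{jl}$ and $tu_j$ agree on $N-l$, subtraction yields
\begin{equation}\label{eq:twin}
\chi_j(N,g_{jl})=-(n-1)z_j(t)-z_l(t)+z_l(2t).
\end{equation}
These formulas hold for every ordered pair of distinct species. Equating (\ref{eq:twin}) with the corresponding expression for $\chi_l(N,g_{jl})$, we find
\begin{equation}\label{eq:delta}
(n-2)\delta(t)+\delta(2t)=0.
\end{equation}

Now take a third species $h$. The numbers $\Delta_h\chi_i(g_{hl})$, $i\in N-h$, have sum $-\chi_h(N,g_{hl})$. The one with $i=l$ is $z_h(2t)$, by (\ref{eq:effects}). The other $n-2$ are equal to $\Delta_h\chi_j(g_{hl})$ by equal treatment, and hence to $\Delta_h\chi_j(g_{jl})$ by path invariance. Using (\ref{eq:twin}) for the pair $h,l$, we get
$$(n-2)\,\Delta_h\chi_j(g_{jl})=(n-1)z_h(t)-z_h(2t)+z_l(t)-z_l(2t).$$
By equal treatment in $N$ and in $N-h$, the left side is unchanged when $j$ and $l$ are exchanged. Hence $\delta(2t)=\delta(t)$, and (\ref{eq:delta}) gives $\delta(t)=0$.

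\smallskip
{\em Step 2: a quantity that extinctions preserve.} Fix $t$. By Step 1, the number $\kappa=n\chi_j(N,tu_j)$ does not depend on $j$. We claim that $\chi_j(S,tu_j)=\kappa/s$ for every population $S$ and every $j\in S$. Suppose this holds for $S$, and let $S-k$ be a population with $k\in S$. For a side $A$ with $k\notin A$, and for $i\in A\cap S$, path invariance gives
\begin{equation}\label{eq:step}
\chi_i(S,tu_A)-\chi_i(S-k,tu_A)=\chi_i(S,tu_k)=-\frac{\kappa}{s(s-1)}=\frac\kappa s-\frac\kappa{s-1}.
\end{equation}
Taking $A=\{i\}$ proves the claim for $S-k$. By induction, the claim and (\ref{eq:step}) hold throughout.

For a side $A$, define
$$\theta(S,A)=\sum_{i\in A\cap S}\Bigl(\frac\kappa s-\chi_i(S,tu_A)\Bigr).$$
Then $\theta(S,A)+\theta(S,N\setminus A)=\kappa$. By (\ref{eq:step}), removing a species outside $A$ does not change $\theta(S,A)$. Removing a species inside $A$ does not change $\theta(S,N\setminus A)$, so it does not change $\theta(S,A)$ either. We may therefore write $\theta(A)$. Equal treatment gives
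\begin{equation}\label{eq:theta}
\chi_i(S,tu_A)=\frac\kappa s-\frac{\theta(A)}{|A\cap S|}\qquad(i\in A\cap S).
\end{equation}
We have $\theta(\{j\})=0$ for all $j$. Computing in the populations $N\setminus A$ and $N\setminus(A'\setminus A)$ respectively, we also see that for sides $A$ and $A'$,
\begin{equation}\label{eq:near}
\begin{aligned}
\theta(A)&=0&&\text{if }|A|\le m,\\
\theta(A)&=\theta(A')&&\text{if }A\subseteq A'\text{ and }|A'\setminus A|\le m.
\end{aligned}
\end{equation}

\smallskip
{\em Step 3: the coefficients.} For every internal vertex $x$, put $\lambda_x=\kappa-\sum_P\theta(P)$, where $P$ runs over the branches at $x$. Let $A$ be a side with $|A|\ge2$, and let $x$ be the end of its edge that lies in $\T_A$. Then $N\setminus A$ is a branch at $x$, so $\theta(A)$ is $\lambda_x$ plus the sum of $\theta$ over the other branches at $x$. Induction on $|A|$, followed by addition of the results for two complementary sides, gives
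\begin{equation}\label{eq:mass}
\theta(A)=\sum_{x\in\T_A}\lambda_x,\qquad \kappa=\sum_x\lambda_x,
\end{equation}
where the sums are over internal vertices.

Suppose that $\mu(x)\le m$, and let $P,Q$ be two largest branches at $x$. By (\ref{eq:near}), $\theta$ vanishes on the other branches, and $\theta(P)=\theta(N\setminus Q)=\kappa-\theta(Q)$. Thus $\lambda_x=0$. Now (\ref{eq:basis}) follows from (\ref{eq:rho}), (\ref{eq:theta}) and (\ref{eq:mass}).

Conversely, any coefficients that satisfy (\ref{eq:basis}), extended by zero outside $\Pi_m$, satisfy (\ref{eq:mass}), by (\ref{eq:rho}) and the definitions of $\kappa$ and $\theta$. This forces $\lambda_x=\kappa-\sum_P\theta(P)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:additive}]
An index of the form (\ref{eq:class}) is additive and satisfies the three axioms, by Proposition \ref{prop:rooted} and because each $\lambda_x$ respects sums and differences.

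Conversely, let $\psi$ be additive and satisfy the axioms. By the uniqueness in Lemma \ref{lem:basis}, each $\lambda_x$ is additive on $\Lambda$. It extends uniquely to an additive function on $\R$, and such a function is $\mathbb Q$-linear. The numbers (\ref{eq:rho}) are rational, so (\ref{eq:basis}) is the same as (\ref{eq:class}) for $v=tu_A$. Summing over the edges gives (\ref{eq:class}) for every $v$. If $\psi$ is linear, uniqueness also gives $\lambda_x(t)=t\lambda_x(1)$.
\end{proof}

We can now say how much group proportionality an additive index needs. Call $\psi$ {\em group proportional at $e$} if for each $t\in\Lambda$ there is a constant $\gamma$ such that $\sum_{i\in A}\psi_i(N,tu_A)=\gamma\,(n-|A|)/n$ for both sides $A$ of $e$. In \cite{HKS08} this is imposed at every edge; it is stated there for $t=1$ and used for all $t$.

\begin{cor}\label{cor:gp}
The least number of edges at which group proportionality must be imposed to single out $\varphi$ among the additive indices satisfying the three axioms is $|\Pi_m|$. For a binary tree and $m=0$, where path invariance is vacuous, this number is $n-2$.
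\end{cor}

\begin{proof}
Efficiency forces $\gamma=t$. By (\ref{eq:shapley}) and (\ref{eq:theta}), group proportionality at an edge with side $A$ then says that $\theta(A)=\kappa|A|/n$ for each $t$. For linear indices this is one homogeneous linear equation in the numbers $\lambda_x(1)$, so fewer than $|\Pi_m|$ edges cannot suffice.

If $\Pi_m$ is empty, no edge is needed. Otherwise choose one leaf edge, and $|\Pi_m|-1$ internal edges whose removal leaves one persistent vertex in each component. The leaf edge gives $\kappa=0$. The internal edges then give $\theta(A)=0$ for each of their sides. The vertices outside a given component form a disjoint union of subtrees $\T_A$ for such sides. So by (\ref{eq:mass}) the coefficients $\lambda_x(t)$ sum to zero on each component, and they all vanish.
\end{proof}

\section{Characterization of the Shapley Value without Additivity}\label{sec:main}

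When no vertex is persistent, Theorem \ref{thm:additive} leaves only the Shapley value. Our main theorem says that additivity is then superfluous as well.

\begin{thm}\label{thm:main}
Let $\T$ have $n\ge3$ leaves, let the edge weights range over $[0,\infty)$ or over $\R$, and let $0\le m\le n-2$. The following are equivalent.
\begin{enumerate}
\item[(a)] $m\ge\mu(\T)$.
\item[(b)] The Shapley value is the only index on $\T$, defined after at most $m$ extinctions, that satisfies efficiency, equal treatment and path invariance.
\item[(c)] The Shapley value is the only map on $\W_m$ that satisfies efficiency, equal treatment, additivity and the dummy axiom.
\end{enumerate}
\end{thm}

\begin{ex}
One extinction suffices for a caterpillar of any size. For every binary tree $\lfloor n/3\rfloor$ extinctions suffice, and this many are needed if some vertex has three branches of size at least $\lfloor n/3\rfloor$. The star needs $n-2$.
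\end{ex}

The main step is the passage from one weighted edge to many. We carry it out in a wider setting, which Section \ref{sec:models} will use. A {\em split system} is a family of nonempty proper subsets of $N$, again called sides, that is closed under complements and contains all singletons. A pair of complementary sides is a {\em split}. A {\em model} is a nonempty collection of split systems. Its games are the sums
\begin{equation}\label{eq:sum}
v=t_1u_{A_1}+\dots+t_du_{A_d},\qquad t_r\in\Lambda,
\end{equation}
in which all the $A_r$ come from one system; repetitions are allowed. Indices and the three axioms are defined as before. In path invariance, $v$ and $v'$ are given by weights on the splits of one system, and the path from $i$ to $k$ means the set of splits with $i$ and $k$ on opposite sides. The Shapley value still satisfies the axioms, by (\ref{eq:shapley}). A single tree is the model whose only system is its family of sides.

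\begin{defn}
A model is {\em $m$-reducible} if the following holds. Let $B_1,\dots,B_q$, with $q\ge1$, be sides from one system, each with at least two elements, such that more than $m$ species lie outside their union. Then some $B_r$ can be replaced by a side $B'\subsetneq B_r$ with $|B_r\setminus B'|\le m$, so that the new list again comes from one system of the model.
\end{defn}

\begin{prop}\label{prop:induction}
Let $1\le m\le n-2$, and let $\psi$ satisfy the three axioms on an $m$-reducible model. If $\psi(S,tu_j)=\varphi(S,tu_j)$ for all populations $S$, species $j$ and $t\in\Lambda$, then $\psi=\varphi$.
\end{prop}

\begin{proof}
Call a game $v$ {\em settled} if $\chi(S,v)=0$ for every population $S$. As in Young's proof \cite{Youn85}, we use induction on the number $d$ of terms in (\ref{eq:sum}). The zero game is settled. Let $d\ge1$, and assume that all shorter sums are settled.

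A term is {\em pendant} if one side of its split is a singleton. It {\em separates} two species if they lie on opposite sides of its split. We shall use three observations.

First, species that no term separates are interchangeable, and the entries of $\chi(S,v)$ sum to zero. This gives the {\em closing rule}: if $\chi(S,v)$ vanishes outside a set in which no two species are separated, then $\chi(S,v)=0$.

Second, let $S$ and $S-k$ be populations, and let some term of $v$ separate $i,k\in S$. Let $v'$ be the sum obtained by {\em moving that term to $k$}, that is, by replacing its side with $\{k\}$. On $N-k$ the game $v'$ agrees with a shorter sum. Hence path invariance gives
\begin{equation}\label{eq:move}
\chi_i(S,v)-\chi_i(S-k,v)=\chi_i(S,v').
\end{equation}

Third, let $\G$ be a set of $d$-term sums with the following property: whenever $i$ and $k$ are separated in some $v\in\G$, one of the terms that separate them can be moved to $k$ to give a sum that is settled or lies in $\G$. For such a set we have the {\em descent rule}: if $\chi(N,v)=0$ for all $v\in\G$, then every $v\in\G$ is settled. To see this, suppose that $\chi(S,\cdot)$ vanishes on $\G$, that $S-k$ is a population, and that $v\in\G$. By (\ref{eq:move}), $\chi_i(S-k,v)=0$ for each $i$ separated from $k$. No two of the remaining species are separated, so the closing rule gives $\chi(S-k,v)=0$.

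We now treat the $d$-term sums in three cases, in order.

\smallskip
{\em Case 1: at least two pendant terms.} The descent rule applies to the set of all such sums, so it is enough to show that $\chi(N,v)=0$. Choose two pendant terms, at species $j$ and $l$. If $j=l$, they combine and $v$ is a shorter sum. Let $j\ne l$.

Suppose that $i$ is separated from $j$ by a term other than the chosen term at $j$. Move that term to $j$. The result $v'$ is a shorter sum once its two terms at $j$ are combined, and $v$ agrees with a shorter sum on $N-j$. So (\ref{eq:move}) gives $\chi_i(N,v)=0$. This applies to $i=l$, and by exchanging the roles of $j$ and $l$ we also get $\chi_j(N,v)=0$. No two of the remaining species are separated, and the closing rule finishes this case.

\smallskip
{\em Case 2: exactly one pendant term.} For $d=1$ this is the hypothesis. For $d\ge2$, write
$$v=b+tu_j,\qquad b=\sum_{r=1}^{d-1}t_ru_{B_r},\qquad j\in D=N\setminus\bigcup_rB_r,$$
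where $b$ has no pendant term and each $B_r$ is the side that avoids $j$. We use a second induction, on $\sum|B_r|$, and treat the whole set
$$\G=\{b+tu_j: j\in D,\ t\in\Lambda\}$$
at once.

Moving a term of $b$ gives a sum that is settled by Case 1. So whenever $S$ and $S-k$ are populations, (\ref{eq:move}) gives
\begin{equation}\label{eq:same}
\chi_i(S,v)=\chi_i(S-k,v)\quad\text{if a non-pendant term separates $i,k\in S$.}
\end{equation}
On $S-j$ the game $v$ agrees with the settled game $b$. Taking $k=j$ therefore gives
\begin{equation}\label{eq:outside}
\chi_i(S,v)=0\quad\text{for $i\in S\setminus D$, if $j\in S$ and $S-j$ is a population.}
\end{equation}
If $i$ and $k$ are separated only by the pendant term, then both lie in $D$, and moving that term to $k$ gives a member of $\G$. Thus the descent rule applies to $\G$, and again it is enough to show that $\chi(N,v)=0$.

Suppose first that $|D|>m$. Replace some $B_r$ by $B'$ as in the definition of reducibility, call the new sum $v^\circ$, and put $Z=B_r\setminus B'$. The sum $v^\circ$ is settled, by Case 1 if $B'$ is a singleton and by the second induction otherwise. It agrees with $v$ on the population $N\setminus Z$. Every member of $Z$ is separated from $j$ by a term of $b$. Removing these members one at a time and using (\ref{eq:same}), we get
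$$\chi_j(N,v)=\chi_j(N\setminus Z,v)=\chi_j(N\setminus Z,v^\circ)=0.$$
With (\ref{eq:outside}), this shows that $\chi(N,v)$ vanishes outside $D-j$. The closing rule applies.

Suppose now that $|D|\le m$, so that every $S$ containing $N\setminus D$ is a population. We show that $\chi(S,\cdot)$ vanishes on $\G$ for all such $S$, by induction on $|S\cap D|$. Let $v=b+tu_j\in\G$. If $j\notin S$, then $v$ agrees with $b$ on $S$ and we are done. Let $j\in S$. For any other $k\in S\cap D$, consider
$$w=b+\tfrac t2u_j+\tfrac t2u_k .$$
On each of $S-j$ and $S-k$, both $v$ and $w$ agree with members of $\G$, so $\chi$ vanishes there for both games. Path invariance, applied to the pair $j,k$ in both orders, now gives $\chi_j(S,v)=\chi_j(S,w)$ and $\chi_k(S,v)=\chi_k(S,w)$. Since $j$ and $k$ are interchangeable in $w$, we obtain $\chi_j(S,v)=\chi_k(S,v)$. Hence $\chi(S,v)$ is constant on $S\cap D$. It vanishes elsewhere by (\ref{eq:outside}), and its entries sum to zero, so it is zero.

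\smallskip
{\em Case 3: no pendant term.} Moving any term gives a sum that is settled by Case 2, so (\ref{eq:same}) holds here too. Write $v=\sum_{r=1}^dt_ru_{B_r}$, with any choice of sides, and put $D=N\setminus\bigcup_rB_r$. We claim that
$$\tau=\sum_{i\in D\cap S}\chi_i(S,v)$$
is zero for every population $S$.

The number $\tau$ does not depend on $S$. Indeed, by (\ref{eq:same}), removing a species outside $D$ changes no entry in $D$. Removing a species in $D$ changes no entry outside $D$, and those entries sum to $-\tau$.

We prove the claim by induction on $\sum|B_r|$. If $|D|\le m$, take $S=N\setminus D$ to get $\tau=0$. Otherwise form $v^\circ$ and $Z$ as in Case 2, and let $D^\circ$ be the set of species outside all sides in the new list. Then $D^\circ\setminus Z=D$, and $v$ agrees with $v^\circ$ on $N\setminus Z$. Computing in that population, we see that $\tau$ equals the corresponding number for $v^\circ$ and $D^\circ$. That number is zero, by Case 2 if $B'$ is a singleton and by induction otherwise. This proves the claim.

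Finally, given $i\in S$, choose each $B_r$ to be the side that avoids $i$. Then $i\in D$, and the members of $D\cap S$ are interchangeable. Therefore $\chi_i(S,v)=\tau/|D\cap S|=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a)$\Rightarrow$(b). Let $\psi$ satisfy the three axioms. We have $m\ge1$ and $\Pi_m=\emptyset$, so Lemma \ref{lem:basis} shows that $\psi$ and $\varphi$ coincide on the games $tu_j$ in all populations. By Proposition \ref{prop:induction}, it remains to check that $\T$ is $m$-reducible.

Let $B$ be a side with $|B|\ge2$ and $|N\setminus B|>m$, and let $x$ be the end of its edge in $\T_B$. Choose two largest branches at $x$. The other branches have $\mu(x)\le m$ elements in total, so $N\setminus B$ is one of the two chosen. The second is a side $B'\subsetneq B$ with $|B\setminus B'|=\mu(x)\le m$, as required.

(b)$\Rightarrow$(c). Let $\Psi$ satisfy Shapley's axioms on $\W_m$. By Lemma \ref{lem:implied} and (b), $\Psi_i(v^S)=\varphi_i(S,v)$ for $i\in S$, and the players outside $S$ are dummies. So $\Psi$ coincides with the Shapley value on every game $v^S$. These games generate $\W_m$ as an additive group.

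(c)$\Rightarrow$(a). If $m<\mu(\T)$, there is a persistent vertex $x$. By Proposition \ref{prop:rooted}, $\rho^x$ satisfies Shapley's axioms on $\W_m$, and $\rho^x_j(N,u_j)-\varphi_j(N,u_j)=1/n\neq0$.
\end{proof}

We add two comments. First, for $m\ge\mu(\T)$ none of the three axioms can be dropped. The zero index violates only efficiency. Equal division, $\psi_i(S,v)=v(S)/s$, violates only path invariance, as the games $u_i$ and $u_k$ show. The vector of marginal contributions along a fixed ordering of $N$ violates only equal treatment; it is path invariant by Lemma \ref{lem:implied}.

Second, the symmetry axiom of \cite{HKS08} implies equal treatment, so the uniqueness statements remain true under that axiom. We claim the necessity of (a) only for equal treatment.

\section{Varying Topologies and Split Systems}\label{sec:models}

So far the topology has been fixed, as in \cite{HKS08}. In practice one wants an index that applies to whichever tree the data support, and data that fit no tree are often described by larger split systems \cite{MSW24}. In the following models a single extinction is enough.

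\begin{thm}\label{thm:one}
Let $n\ge3$ and $m=1$, and let the weights range over $[0,\infty)$ or over $\R$. Efficiency, equal treatment and path invariance characterize the Shapley value on each of these models:
\begin{enumerate}
\item[(i)] the collection of the split systems of all trees with leaf set $N$;
\item[(ii)] the system of all nonempty proper arcs of a fixed cyclic order on $N$;
\item[(iii)] the system of all nonempty proper subsets of $N$.
\end{enumerate}
\end{thm}

\begin{proof}
Number the species $1,\dots,n$, following the cyclic order in case (ii). The singletons, the proper initial segments and their complements are the sides of a caterpillar, and in each model they all lie in one system. Theorem \ref{thm:main}, applied to this caterpillar, shows that an index satisfying the axioms coincides with $\varphi$ on the games $tu_j$. By Proposition \ref{prop:induction}, it remains to check that each model is $1$-reducible.

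In (iii), remove any element of $B_1$. In (ii), remove an element at an end of the arc $B_1$. In (i), the sides $B_1,\dots,B_q$ come from one tree and avoid a common species. Rooting the tree at that species shows that any two of them are nested or disjoint. This remains so when one element is removed from a smallest $B_r$. Nonempty proper subsets of $N$ that are pairwise nested or disjoint are always among the sides of some tree with leaf set $N$ \cite[Chapter 3]{SeSt03}, so the new list comes from one system.
\end{proof}

\section{Conclusion}

On an unrooted tree, efficiency, equal treatment and path invariance determine the Shapley value exactly when the permitted extinctions can destroy each branch point. Additivity and group proportionality are then consequences of the axioms. With fewer extinctions, each persistent vertex contributes its fair proportion index, and these indices together with the Shapley value give all linear solutions by affine combination.

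Several questions remain open.
\begin{itemize}
\item For $1\le m<\mu(\T)$, which non-additive indices satisfy the three axioms?
\item What is the threshold for a fixed tree if the index must respect every relabeling that carries one of its games to another?
\item What takes the place of $\mu(\T)$ for an arbitrary split system?
\item Our proofs use edges of weight zero. Is there an analogous characterization, with no continuity assumption, when all weights must be strictly positive?
\end{itemize}

\end{document}
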